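# The Price of Irrelevant Tokens in Preference Learning: A Horizon Gap between RLHF and DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every response ends with $H$ tokens that have no effect on the reward. Under token-level linear parameterization, we show that two-stage RLHF and online DPO ignore these tokens. Offline DPO does not, even with infinite data from the reference policy and exact optimization. It uses their softmax normalizers to absorb mis-specification, and this changes which answers it gives.

We determine the resulting loss. Let the reward be $\varepsilon$-close to linear, let $\beta$ be the KL coefficient, and put $\alpha=\min\{\sqrt H,\varepsilon/\beta\}$. RLHF has sub-optimality $O(\varepsilon)$, while DPO with the same features has worst-case sub-optimality $\Theta(\min\{1,\varepsilon\alpha\}+\beta\alpha^2)$. For rich suffix features, we also identify the DPO policy as $\beta\to0$ and $\beta H\to\infty$. It chooses answers by an upper envelope of the reward, given by a linear program. It then cancels the overestimate by emitting the rarest token of the reference policy at an explicit number of positions.

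## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to pairwise preferences and then maximizes the KL-regularized learned reward. Direct preference optimization (DPO; Rafailov et al., 2023) fits the surrogate reward $\beta\log(\pi/\pi_{\rm ref})$ to the preferences instead. The methods agree when both model classes are well specified, or when they induce the same reward functions (Swamy et al., 2025).

Shi et al. (2025a) compare the methods under mis-specification. They give three-armed examples in which either method wins, and they attribute the gap to the quality of the learned reward. They also equip the reward model and the policy with the same *token-level linear* features, and obtain a statistical separation for responses of two tokens. There, the second token burdens DPO because its reward enters the value function that the first token must represent.

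Long responses also contain many tokens that annotators do not care about. Such tokens add nothing to the value function, and the optimal policy simply copies the reference policy on them. This suggests a question:

<p align="center"><i>Can tokens that carry no reward change what DPO learns, and by how much?</i></p>

We measure performance by the regularized value
$$V^\pi=\mathbb E_{x\sim\rho}\Big[\mathbb E_{y\sim\pi(\cdot|x)}r^\star(x,y)-\beta\,\mathsf{KL}\big(\pi(\cdot|x)\Vert\pi_{\rm ref}(\cdot|x)\big)\Big].$$
Let $\pi^\star$ be its unrestricted maximizer and let $\mathrm{Gap}(\pi)=V^{\pi^\star}-V^\pi$.

**Our contributions.** We append $H$ irrelevant tokens to an answer and study exact solutions of the population problems. Table 1 summarizes the results.

- In Section 3 we find the worst-case gap for all $H$ and $\beta$ and all small $\varepsilon$.

  ① *RLHF and online DPO* leave the suffix untouched, and their answers do not depend on its length.

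  ② *Offline DPO* can amplify an error $\varepsilon$ by the factor $\min\{\sqrt H,\varepsilon/\beta\}$, and this is tight. In the hard instance, DPO predicts preferences strictly better than the reward model does.

- In Section 4 we find the policy that DPO learns as $\beta\to0$.

  ③ *The answer* maximizes the cheapest linear upper bound on the reward. In particular, DPO judges a group of indistinguishable answers by its best member, however rare that member is.

  ④ *The suffix* moves probability $1-p$ onto a token of smallest reference probability $p$. When $p<1/2$, it does so at a number of positions proportional to the slack in that upper bound.

**Table 1.** The effect of an irrelevant suffix.

| | Suffix | Worst-case gap, shared features | Limiting value in Corollary 6 |
|---|---|---|---|
| RLHF | unchanged | $\Theta(\varepsilon\min\{1,\varepsilon/\beta\})$ | $1-\delta$ |
| Online DPO | unchanged | same as with no suffix | $1-\delta$ |
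| Offline DPO | can be altered | $\Theta(\min\{1,\varepsilon\alpha\}+\beta\alpha^2)$ | $-1+2\delta$ |

## 2 Preliminaries

**Notation.** We write $\sigma(t)=1/(1+e^{-t})$ and $\operatorname{osc}f=\max f-\min f$. For two responses to one prompt, $\Delta f=f(x,y)-f(x,y')$. For a distribution $\nu$ and a logit vector $u$, let $\nu_u\propto\nu e^u$ and
$$\Lambda(u)=\mathsf{KL}(\nu\Vert\nu_u)=\log\mathbb E_\nu e^{u-\mathbb E_\nu u},\qquad \bar\Lambda(u)=\mathsf{KL}(\nu_u\Vert\nu).$$

> **Answer–suffix task.** The prompt set $\mathcal X$, answer set $\mathcal A$ and vocabulary $\mathcal V$ are finite, with $|\mathcal V|\ge2$. A response is $y=(a,z_1,\dots,z_H)\in\mathcal A\times\mathcal V^H$. Writing $s=(x,a)$,
> $$\pi_{\rm ref}(y|x)=\mu(a|x)\prod_{t=1}^H\nu(z_t),\qquad r^\star(x,y)=r(s)\in[-1,1].$$
> We assume $m:=\min_s\rho(x)\mu(a|x)>0$ and $p:=\min_z\nu(z)>0$.

**Model classes.** We use the token-level linear parameterization of Shi et al. (2025a), which has one head per position. The answer has feature vector $\psi(s)$, and a suffix token $z$ has feature vector $h(s)\otimes e_z$. The policy class $\Pi$ consists of
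$$\pi_\theta(a|x)\propto\mu(a|x)e^{\theta_0^\top\psi(s)},\qquad \pi_\theta(z_t=\cdot\mid s,z_{<t})=\nu_{u_{t,s}},\qquad u_{t,s}(z)=\theta_{t,z}^\top h(s).$$
The reward class $\mathcal F$ consists of
$$r_\phi(x,y)=\beta\phi_0^\top\psi(s)+\beta\sum_t\phi_{t,z_t}^\top h(s).$$
Let $\mathcal W=\{s\mapsto\theta^\top\psi(s)+c(x)\}$, where $\theta$ and $c$ are arbitrary. Then $\pi^\star\in\Pi$ exactly when $r\in\mathcal W$. A policy is *clean* if its suffix has law $\nu^H$ after every answer.

**RLHF and DPO.** Preferences follow the Bradley–Terry model, so the population loss of a reward function $f$ is
$$\mathcal L(f)=\mathbb E_{x\sim\rho;\,y,y'\sim\pi_{\rm ref}(\cdot|x)}\big[\log(1+e^{\Delta f})-\sigma(\Delta r)\,\Delta f\big].$$
RLHF minimizes $\mathcal L$ over $\mathcal F$ to obtain $r_{\rm RLHF}$. It then maximizes the regularized value of $r_{\rm RLHF}$ over $\Pi$. DPO minimizes the excess loss
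$$\mathcal E(\theta)=\mathcal L(\hat r_\theta)-\mathcal L(r^\star),\qquad \hat r_\theta=\beta\log(\pi_\theta/\pi_{\rm ref}).$$
Throughout, $\pi_{\rm DPO}$ denotes an arbitrary global minimizer.

**Online DPO.** Given $x$, a pair is drawn with probability proportional to $\pi_\theta(y|x)\pi_\theta(y'|x)q(\Delta\hat r_\theta)$, and the sampler is not differentiated. The choice $q=1$ is on-policy sampling. The choice $q=1/\sigma'$ is the PILAF sampler (Shi et al., 2025b; Feng et al., 2025). A *stationary point* is a parameter at which the expected update vanishes.

## 3 Exact Optimization: Performance Gap Induced by Irrelevant Tokens

**Methods that ignore the suffix.** We begin with the two methods that behave as one would expect. The proof is in Appendix A.1.

**Proposition 1.** *Let $H\ge1$.*

1. *Up to a function of the prompt, $r_{\rm RLHF}$ is the minimizer of $\mathcal L$ over linear functions of $(\psi(s),h(s))$. Every RLHF policy is clean, and the set of RLHF answer distributions does not depend on $H$.*
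2. *For either sampler, the stationary points of online DPO are exactly the clean policies whose answer head is stationary in the problem with $H=0$.*

**Why offline DPO differs.** Associate with $\theta$ the following functions of $s$:
$$w=\beta\log\frac{\pi_\theta(a|x)}{\mu(a|x)},\quad k=\beta\sum_t\Lambda(u_{t,s}),\quad \bar k=\beta\sum_t\bar\Lambda(u_{t,s}),\quad v=\beta\sum_t\operatorname{Var}_\nu(u_{t,s}).$$
The *answer score* $w$ lies in $\mathcal W$, and $\pi_\theta(a|x)\propto\mu(a|x)e^{w(s)/\beta}$. We freely shift $w$ by functions of the prompt, since this affects neither the policy nor the loss. The surrogate reward splits as
$$\hat r_\theta(x,y)=w(s)-k(s)+\xi,\qquad \xi=\beta\sum_t\big(u_{t,s}(z_t)-\mathbb E_\nu u_{t,s}\big).\tag{1}$$
On the training distribution, given $s$, the term $\xi$ has mean zero and variance $\beta v(s)$.

By altering the suffix, DPO can therefore lower the apparent reward of an answer by $k(s)$ while adding little noise. The data constrain $w-k$, but the policy chooses its answer by $w$ alone.

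To make this precise, put $e=w-k-r$ and define
$$\omega(x,a)=\rho(x)\mu(a|x)\sum_{a'}\mu(a'|x)\,\sigma'\big(r(x,a)-r(x,a')\big),$$
$$Q(\theta)=\tfrac12\,\mathbb E_{x\sim\rho;\,a,a'\sim\mu}\big[\sigma'(\Delta r)(\Delta e)^2\big]+\beta\langle\omega,v\rangle .$$

**Lemma 1.** *The minimum of $\mathcal E$ is attained. There are $c_0,C>0$, depending only on $m$ and $p$, with the following property. If $\zeta:=\min\{\mathcal E(\theta),Q(\theta)\}\le c_0$, then after a shift of $w$,*
$$\Vert e\Vert_\infty^2+\beta\Vert v\Vert_\infty\le C\zeta,\qquad|\mathcal E(\theta)-Q(\theta)|\le C\zeta^{3/2}.$$

The lemma assumes no bound on the logits or on $H$. Its proof is in Appendix A.2.

**Shared features.** We first give the suffix no features beyond those of the answer.

**Condition 1 (Shared Features, Small Mis-specification).** $h=\psi$, and $\Vert r-w^\circ\Vert_\infty\le\varepsilon$ for some $w^\circ\in\mathcal W$.

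When $H=0$, the two model classes are isomorphic and RLHF coincides with DPO. By Proposition 1, RLHF keeps that same answer distribution for every $H$. Any gap between the methods is thus caused by the suffix. Set
$$\alpha=\min\{\sqrt H,\ \varepsilon/\beta\}.$$

**Theorem 2 (Upper bound).** *There are $\varepsilon_0,C>0$, depending only on $m$ and $p$, such that under Condition 1, for all $\varepsilon\le\varepsilon_0$, $\beta>0$ and $H\ge1$,*
$$\mathrm{Gap}(\pi_{\rm RLHF})\le C\varepsilon\min\{1,\varepsilon/\beta\},\qquad \mathrm{Gap}(\pi_{\rm DPO})\le C\big(\min\{1,\varepsilon\alpha\}+\beta\alpha^2\big).$$

**Theorem 3 (Matching lower bound).** *There are absolute constants $c,\alpha_0>0$ such that the following holds for all $\varepsilon\in(0,1]$, $\beta>0$ and $H\ge1$. Some environment satisfying Condition 1 has*
$$\mathrm{Gap}(\pi_{\rm DPO})\ge c\big(\min\{1,\varepsilon\alpha\}+\beta\alpha^2\big).$$
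*It has five equally likely prompts, binary tokens, a uniform reference policy and bounded features $\psi(s)\in\mathbb R^2$. If $\alpha\ge\alpha_0$, it also has the following properties.*

1. *On one prompt, the two answers differ in reward by at least $c\min\{1,\varepsilon\alpha\}$. DPO gives the worse one with probability at least $1-e^{-c\alpha^2}$.*
2. *RLHF and all stationary points of online DPO are exactly optimal on that prompt, and have overall gap at most $4\varepsilon$.*
3. *DPO has the smaller preference loss: $\mathcal L(\hat r_{\rm DPO})<\mathcal L(r_{\rm RLHF})$.*

The proofs are in Appendices A.3 and A.4. The latter also shows that the RLHF bound is tight.

**Remark 1.** The term $\min\{1,\varepsilon\alpha\}$ is reward lost through wrong answers, so it remains even if the KL penalty is dropped from the evaluation. The term $\beta\alpha^2$ is the KL cost of the altered suffix. For $\beta=\varepsilon^2$ and $H\ge\varepsilon^{-2}$, the gap of RLHF vanishes with $\varepsilon$, while that of DPO stays above a constant. This happens although $\pi^\star/\pi_{\rm ref}\le2$.

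**Remark 2.** The factor $\sqrt H$ does not come from the growing number of parameters. When $H$ is at most a small constant times $\varepsilon^2/\beta^2$, the lower bound also holds with one head shared by all suffix positions (Appendix A.4).

**Concluding remarks.** A better reward fit need not give a better policy if fit is measured by the preference loss. In Theorem 3, the change that improves the fit also reverses the answer. This is consistent with the bound of Shi et al. (2025a) in terms of the uniform error of $\hat r_{\rm DPO}$, since that error can be large on suffixes that $\pi_{\rm ref}$ rarely produces.

## 4 Vanishing Regularization: The Policy That DPO Learns

We now fix the environment and describe the DPO solution itself. We consider a model that can distinguish all answers once it has written them, although its answer head cannot score them freely.

**Condition 2 (Rich Suffix Features).** The vectors $h(s)$, $s\in\mathcal X\times\mathcal A$, are linearly independent.

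For $H\ge1$ this gives $r^\star\in\mathcal F$, so RLHF maximizes the true value over $\Pi$. If $r\notin\mathcal W$, this is the case of policy mis-specification in Shi et al. (2025a).

**When the effect begins.** Let $w_0$ be the DPO answer score for $H=0$. It overstates the win rate of $s$ by
$$G(s)=\mathbb E_{a'\sim\mu(\cdot|x)}\big[\sigma(\Delta w_0)-\sigma(\Delta r)\big].$$

**Proposition 4.** *Under Condition 2, let $H\ge1$. If $G(s)>\beta/4$ for some $s$, then no DPO solution is clean.*

For $\beta=0.1$, it suffices that one win rate is overstated by more than 2.5 percentage points. The proof is in Appendix A.5.

**The limiting policy.** Two objects describe the limit.

**Definition 1 (Upper envelope).** An *upper envelope* of $r$ is a solution $w^\star$ of the linear program
$$\mathrm{OPT}=\min\big\{\langle\omega,w-r\rangle:\ w\in\mathcal W,\ w\ge r\big\}.\tag{2}$$
Its *slack* is $k^\star=w^\star-r$.

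The solution set is nonempty and compact, because $\mathcal W$ contains the constants and $\omega>0$.

**Definition 2 (Inversion).** An *inversion* of $\nu$ puts probability $1-p$ on a token $z$ with $\nu(z)=p$. It spreads the remaining mass over the other tokens in proportion to $\nu$. We write
$$\ell=\log\frac{1-p}{p},\qquad J=(1-2p)\ell,\qquad\kappa=\frac{2\ell}{\sinh\ell},$$
with $\kappa=2$ when $p=1/2$.

The KL divergence between $\nu$ and an inversion is $J$ in both directions.

**Theorem 5 (Limit of DPO).** *Fix an environment satisfying Condition 2 with a unique upper envelope $w^\star$. Let $\beta\to0$ and $\beta H\to\infty$. Then every choice of DPO solutions satisfies the following.*

1. **Loss.** *$\mathcal E=(\kappa\,\mathrm{OPT}+o(1))\beta$.*
2. **Answer.** *After shifts, $w\to w^\star$. Hence the answer distribution concentrates on $\arg\max_a w^\star(x,a)$.*
3. **Value.** *Both $k$ and $\bar k$ converge to $k^\star$, and*
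$$V^{\pi_{\rm DPO}}=\mathbb E_{x\sim\rho,\,a\sim\pi_{\rm DPO}}\big[2r(s)-w^\star(s)\big]+o(1).$$
4. **Suffix.** *Suppose $p<1/2$, and fix a sufficiently small $\delta>0$. After answer $s$, the next-token distribution is within total variation $\delta$ of an inversion at*
$$\frac{k^\star(s)+o(1)}{\beta J}$$
*positions. All other positions together contribute $o(1)$ to $\bar k(s)$.*

*Without uniqueness, every such sequence has a subsequence on which these statements hold for some upper envelope.*

**Remark 3.** By Lemma 1, DPO needs $k\approx w-r$. Since $k$ is a KL divergence, this forces $w\ge r$ in the limit. Among such fits, DPO minimizes the noise $\langle\omega,v\rangle$. The least noise per unit of $k$ is $\kappa$, and for $p<1/2$ it is attained exactly by inversions. This gives (2). The full proof is in Appendix A.6.

The limit can differ greatly from the solution without a suffix. Take one prompt, and let $\psi$ record only which group an answer belongs to. Then $w^\star$ assigns each group its *maximum* reward, regardless of $\mu$.

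**Corollary 6.** *Let $\delta\in(0,1/2)$. Under Condition 2, take one prompt and three answers with*
$$r=(1-\delta,\,1,\,0),\qquad\psi=(0,1,1),\qquad\mu=\big(\tfrac12,\tfrac\delta2,\tfrac{1-\delta}2\big).$$
*As $\beta\to0$ and $\beta H\to\infty$, the values of RLHF, online DPO and DPO without a suffix tend to $1-\delta$. With the suffix, the excess loss of DPO tends to $0$, its expected reward tends to $\delta$, and its value tends to $-1+2\delta$.*

**Concluding remarks.** Irrelevant tokens can turn a nearly optimal DPO policy into one that almost always gives the worst answer. The preference loss gives no warning, since it improves to the Bayes risk at the same time.

## 5 Related Work

**Mis-specified DPO.** Our model classes and metric come from Shi et al. (2025a). Their mis-specification examples have one token, and their token-level separation concerns estimation error. Our gap persists with infinite data, and we determine its dependence on the horizon.

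The closest other work is Gopalan et al. (2025). They describe DPO as a weighted projection and show that imbalanced pair frequencies can reverse preferences and lower the reward. Their analysis linearizes the surrogate reward at large $\beta$. The term $k$ in (1) is of second order in the suffix logits, so it is absent from that linearization. Their remedy adds auxiliary reward variables. Theorem 5 shows that a suffix already supplies such variables, but that they are one-sided and carry a linear price.

**Degenerate solutions.** Song et al. (2024) show that, without global coverage, a small surrogate error is compatible with a large KL divergence. Gopalan et al. note that this leaves open whether DPO would return such a policy. Our results concern every global minimizer, with data drawn from $\pi_{\rm ref}$. Xu et al. (2026) obtain unbounded drift on a fixed preference dataset. Razin et al. (2025a,b) and Ren and Sutherland (2025) study displaced probability mass and token-level effects through gradient dynamics. Our mechanism needs neither finite data nor a particular optimizer.

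**Tools.** The forward KL term in (1) also appears in token-level DPO (Zeng et al., 2024). Lemma 2 below combines the two-point comparison of Bennett (1962) with the inequality of Kearns and Saul (1998). We prove the latter through the tangent bound of Jaakkola and Jordan (2000), because we need its equality case. Program (2) resembles approximate linear programming for value functions (de Farias and Van Roy, 2003).

## 6 Conclusion

Under mis-specification, offline DPO stores reward in the normalizers of tokens that carry none. We found the worst-case cost of this behavior and the limiting policy it produces. A separate reward model removes the effect in our setting, and so does on-policy sampling.

There are three limitations. 1) The reference suffix is i.i.d., and its features do not depend on earlier suffix tokens. 2) The constants in Theorem 2 depend on $m$ and $p$, and we have not optimized that dependence. 3) We study exact population solutions and report no experiments, so we do not claim that practical training reaches these policies.

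## Appendix A: Omitted Proofs

We use three elementary facts. First, for any distribution $P$ and its tilt $P_f\propto Pe^f$, a direct bound and Hoeffding's lemma give
$$\max\{\mathsf{KL}(P\Vert P_f),\mathsf{KL}(P_f\Vert P)\}\le\min\{\operatorname{osc}f,\ (\operatorname{osc}f)^2/8\}.\tag{3}$$
Second, since $\nu\ge p$,
$$(\operatorname{osc}u)^2\le4\operatorname{Var}_\nu(u)/p,\qquad\bar\Lambda(u)\le\log(1/p).\tag{4}$$
Third, $\mathrm{Gap}(\pi)=\beta\,\mathbb E_x\mathsf{KL}(\pi\Vert\pi^\star)$ and $\pi^\star$ is clean. Writing $\pi^{\mathcal A}$ for the answer marginal, the chain rule gives
$$\mathrm{Gap}(\pi_\theta)=\beta\,\mathbb E_x\mathsf{KL}\big(\pi_\theta^{\mathcal A}\Vert\pi^{\star\mathcal A}\big)+\mathbb E_{x,\,a\sim\pi_\theta}\bar k(s).\tag{5}$$

### A.1 Proof of Proposition 1

**RLHF.** Write $r_\phi=f(s)+\xi$, where $f$ is the average of $r_\phi$ over the reference suffix. The function $f$ is linear in $(\psi,h)$, and all such functions belong to $\mathcal F$. The loss is strictly convex in reward differences. Jensen's inequality therefore gives $\mathcal L(r_\phi)>\mathcal L(f)$ unless $\xi\equiv0$.

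On functions of $s$ modulo shifts, $\mathcal L$ is strictly convex and coercive. This identifies $r_{\rm RLHF}$. In the second stage, the suffix heads enter the objective only through $-\mathbb E\bar k$. Every answer has positive probability, so a maximizer has $\bar k=0$. The remaining objective does not involve $H$.

**Online DPO.** Put $g(b)=q(b)(\sigma(b)-\sigma(\Delta r))$. This function is strictly increasing for both samplers. For PILAF, this follows from
$$g(b)=\sigma(-\Delta r)(1+e^b)-\sigma(\Delta r)(1+e^{-b}).$$
Let $N_x>0$ be the normalizer of the sampler. Since $q$ is even, exchanging $y$ and $y'$ shows that the expected gradient is
$$2\beta\,\mathbb E_x\Big[N_x^{-1}\,\mathbb E_{y,y'\sim\pi_\theta}\big[g(\Delta\hat r_\theta)\nabla\log\pi_\theta(y|x)\big]\Big].$$

Take the inner product of its $t$-th block with $\theta_t$. The score becomes $U-\mathbb E[U|s]$, where $U=u_{t,s}(z_t)$. Condition on everything except $z_t$. Then $\Delta\hat r_\theta=\beta U+\text{const}$, so the conditional expectation is
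$$\operatorname{Cov}\big(g(\beta U+\text{const}),\,U\big).$$
This is nonnegative, and it is positive unless $u_{t,s}$ is constant. Hence every stationary point is clean.

Conversely, at a clean policy, $\Delta\hat r_\theta$ does not depend on the suffixes. The suffix gradients vanish because scores have mean zero, and the answer gradient is the one for $H=0$. ∎

### A.2 Proof of Lemma 1

Fix $s=(x,a)$ and $s'=(x,a')$, allowing $a=a'$. By (1), the error in the reward difference is $T=\Delta e+\xi-\xi'$. Its second moment is
$$\tau^2=(\Delta e)^2+\beta v(s)+\beta v(s').$$
Let $\tau_*$ be the largest $\tau$ over all triples $(x,a,a')$. Each triple has probability at least $m^2$, and $Q=\frac12\mathbb E[\sigma'(\Delta r)\tau^2]$.

The excess loss of a triple is $\mathbb E D(T)$, where $D(0)=D'(0)=0$ and $D''(t)=\sigma'(\Delta r+t)$. Let $\varphi(t)=t-1+e^{-t}$, which is convex and increasing on $[0,\infty)$. Since $\sigma'(b+t)\ge\sigma'(b)e^{-|t|}$ and $|\Delta r|\le2$,
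$$\sigma'(2)\varphi(|t|)\le D(t)\le t^2/8,\qquad|D(t)-\tfrac12\sigma'(\Delta r)t^2|\le|t|^3.\tag{6}$$

The variable $\xi-\xi'$ is a sum of independent centered variables $Y$ whose atoms have mass at least $p$. Thus $Y^2\le\mathbb EY^2/p$, and so $\mathbb EY^4\le(\mathbb EY^2)^2/p$. Expanding the fourth moment of the sum and using $(b+b')^4\le8(b^4+b'^4)$ gives
$$\mathbb ET^4\le K\tau^4,\qquad K=24/p.$$
Hölder's inequality then gives $\mathbb E|T|\ge\tau/\sqrt K$ and $\mathbb E|T|^3\le K^{3/4}\tau^3$. With (6) and Jensen's inequality,
$$\mathcal E\ge m^2\sigma'(2)\varphi(\tau_*/\sqrt K),\qquad Q\ge\tfrac12m^2\sigma'(2)\tau_*^2,\qquad|\mathcal E-Q|\le K^{3/4}\tau_*^3.$$
As $\varphi(t)\ge t^2/3$ on $[0,1]$, a small enough $c_0$ ensures $\tau_*^2\le C\zeta$. Shift $w$ so that $e$ vanishes at one answer of each prompt. Then $\Vert e\Vert_\infty^2\le\tau_*^2$ and $\beta\Vert v\Vert_\infty\le\tau_*^2$, and both inequalities follow.

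Finally, $\tau_*$ is bounded on every sublevel set of $\mathcal E$. This bounds $v$, then the centered suffix logits, then $k$, and then $w$ modulo shifts. The centered logits and $w$ range over a finite-dimensional linear space on which $\mathcal E$ is continuous. The minimum is therefore attained. ∎

### A.3 Proof of Theorem 2

Choose $\varepsilon_0\le1$ with $\varepsilon_0^2/2\le c_0$. By (6), the clean policy with score $w^\circ$ has $\mathcal E\le\varepsilon^2/2$. Lemma 1 shows that every DPO solution satisfies
$$\Vert e\Vert_\infty\le C\varepsilon,\qquad\sum_t\operatorname{Var}_\nu(u_{t,s})\le C\varepsilon^2/\beta^2\quad\text{for all }s.$$
By (3), (4) and Cauchy–Schwarz,
$$k\le C\min\{\varepsilon\sqrt H,\varepsilon^2/\beta\}=C\varepsilon\alpha,\qquad\bar k\le C\min\{\beta H,\varepsilon^2/\beta\}=C\beta\alpha^2.$$
This bounds the second term of (5), and it gives $\Vert w-r\Vert_\infty\le C\varepsilon(1+\alpha)$. For the first term of (5) there are two cases.

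- If $\varepsilon\ge\beta$, then $\alpha\ge1$, and (3) bounds the term by $C\varepsilon\alpha$. It is also at most $2+\beta\log(1/m)\le C$.
- If $\varepsilon<\beta$, then $\alpha=\varepsilon/\beta<1$, and (3) bounds the term by $C\varepsilon^2/\beta=C\varepsilon\alpha$. Here $\varepsilon\alpha\le1$.

By Proposition 1, RLHF is clean and uses the DPO answer score for $H=0$. Lemma 1 with $H=0$ gives $\Vert w-r\Vert_\infty\le C\varepsilon$. Its bound follows from (3) and (5). ∎

### A.4 Proof of Theorem 3

Take $\mathcal X=\{0,\pm1,\pm3\}$ and $\mathcal A=\mathcal V=\{\pm1\}$, with $\rho,\mu,\nu$ uniform. The constants of Lemma 1 are then absolute.

**Small $\alpha$.** Take $\psi=0$ and $r(x,a)=\varepsilon a$. Then $\Pi=\{\pi_{\rm ref}\}$, and every method has gap
$$\beta\log\cosh(\varepsilon/\beta)\ge c\varepsilon\min\{1,\varepsilon/\beta\}.$$
This shows that the RLHF bound is tight. It also proves the theorem for $\alpha<\alpha_0$, for any fixed $\alpha_0\ge1$. Indeed, $\beta\alpha^2\le\varepsilon\alpha$, and in this range $\alpha\le\alpha_0\min\{1,\varepsilon/\beta\}$.

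**Construction for large $\alpha$.** Let $\delta\le1/2$ be an absolute constant, fixed in Step 1, and assume $\alpha\ge10/\delta^2$. Set
$$n=\lceil\delta^2\alpha^2\rceil\le H,\qquad M=\frac{\varepsilon}{\beta\alpha},\qquad\eta=\frac\alpha n.$$
Apart from $n\le H$, we use only the relations
$$M\ge1,\qquad 1/\eta\ge\delta^2\alpha\ge10,\qquad\beta nM\eta=\varepsilon,\qquad\beta^2nM^2\le2\delta^2\varepsilon^2.\tag{7}$$

Let $f(g)=\log\cosh(M(g-2))$. For $x\ne0$, define
$$\psi(x,a)=(1,\ x+a\eta),\qquad r(x,a)=-\beta n\big[f(x+a\eta)-f(x)\big].$$
For $x=0$, define
$$\psi(0,+)=(0,0),\quad r(0,+)=\gamma,\qquad\psi(0,-)=(1,0),\quad r(0,-)=0.$$
We choose $\gamma\in[0,1]$ in Step 4. No earlier constant depends on it.

Since $f$ is $M$-Lipschitz, $|r(x,a)|\le\varepsilon$ for $x\ne0$. The first feature coordinate fits prompt $0$ exactly and is constant on every other prompt. Hence Condition 1 holds.

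Up to constants, the suffix logits have the form $u_{t,s}(z)=z\,\langle(b_t,\lambda_t),\psi(s)\rangle$. For $u(z)=zb$,
$$\operatorname{Var}_\nu(u)=b^2,\qquad\Lambda(u)=\log\cosh b\ge c\min\{b^2,|b|\},\qquad\bar\Lambda(u)\ge\tfrac12\tanh^2b\ge c\min\{b^2,1\}.\tag{8}$$
The bound on $\bar\Lambda$ is Pinsker's inequality.

**Step 1: DPO fits the reward well.** Consider the parameter with $(b_t,\lambda_t)=(-2M,M)$ for $t\le n$, and zero for $t>n$. Set the second coordinate of $\theta_0$ to zero, and choose the first so that $\Delta e=0$ on prompt $0$.

On the other prompts, $k(x,a)=\beta nf(x+a\eta)$, so $\Delta e=0$ there too. Moreover, $\beta v\le27\beta^2nM^2\le54\delta^2\varepsilon^2$. By (6), this parameter has $\mathcal E\le14\delta^2\varepsilon^2$.

By Lemma 1, we can fix $\delta$ so small that every parameter with $\mathcal E\le14\delta^2\varepsilon^2$ satisfies
$$\Vert e\Vert_\infty\le\varepsilon/8,\qquad\beta\Vert v\Vert_\infty\le\varepsilon^2.\tag{9}$$
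Fix any such parameter. Every DPO solution is one.

The values of $\langle(b_t,\lambda_t),\psi(s)\rangle$ at $s=(3,+)$ and $s=(1,+)$ differ by $2\lambda_t$. Therefore (9) gives
$$\sum_t\lambda_t^2\le\varepsilon^2/\beta^2,\qquad\sum_t\min\{1,\lambda_t^2\}\le\alpha^2.\tag{10}$$

**Step 2: the fit must come from the suffix.** Let $\chi_{\pm3}=1$ and $\chi_{\pm1}=-1$. For a function $j$ of $s$, define
$$\Phi(j)=\sum_{x\ne0}\chi_x\big[j(x,+)-j(x,-)\big].$$
Then $\Phi$ vanishes on $\mathcal W$, and $|\Phi(e)|\le\varepsilon$ by (9). Also,
$$-\Phi(r)=\beta nM\int_{-\eta}^{\eta}\sum_{x\ne0}\chi_x\tanh\big(M(x+g-2)\big)\,dg.$$
The summands for $x=3,1,-1$ are each at least $\tanh0.9>0.7$, and the remaining one is at least $-1$. So $-\Phi(r)\ge2\varepsilon$. Since $k=w-r-e$,
$$\varepsilon\le\Phi(k)=\beta\sum_tF(b_t,\lambda_t),\qquad F(b,\lambda):=\lambda\int_{-\eta}^{\eta}\sum_{x\ne0}\chi_x\tanh\big(b+\lambda(x+g)\big)\,dg.\tag{11}$$

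**Step 3: the fit requires large intercepts.** We claim that
$$|F(b,\lambda)|\le16\eta\min\{|\lambda|,\ |b\lambda|,\ |b|\}.$$
First, $|F|\le8\eta|\lambda|$. Next, the symmetry $(x,g)\mapsto(-x,-g)$ gives $F(0,\lambda)=0$, and $|\partial_bF|\le8\eta|\lambda|$. This proves the second bound.

The third bound follows from $|F|\le 8\eta|\lambda|$ if $|b|\ge|\lambda|/2$. Otherwise, every argument of $\tanh$ has modulus at least $0.4|\lambda|$ as the intercept moves from $0$ to $b$. Along that segment,
$$|\partial_bF|\le\frac{8\eta|\lambda|}{\cosh^2(0.4\lambda)}\le\frac{8\eta|\lambda|}{1+0.16\lambda^2}\le10\eta.$$
This proves the claim.

Put $Z=\varepsilon\alpha/\beta$, so that $Z\ge\alpha^2$. By the claim, (7) and (11),
$$\sum_t|\lambda_t|\min\{1,|b_t|\}\ge cZ,\qquad\sum_t|b_t|\min\{1,|\lambda_t|\}\ge cZ.$$
The first inequality, Cauchy–Schwarz and (10) give $\sum_t\min\{1,b_t^2\}\ge c\alpha^2$.

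For the second, let $B=\sum_t\min\{b_t^2,|b_t|\}$ and split the sum according to whether $|b_t|>1$. By Cauchy–Schwarz and (10),
$$cZ\le B+\alpha\sqrt B\le B+\sqrt{ZB}.$$
Hence $B\ge c'Z$.

The logits after $(0,-)$ are $zb_t$, and those after $(0,+)$ are zero. By (8), for absolute constants $c_1,c_2>0$,
$$k(0,-)\ge c_1\varepsilon\alpha,\qquad\bar k(0,-)\ge c_2\beta\alpha^2,\qquad k(0,+)=0.$$

**Step 4: the answer is reversed.** Choose $\gamma=\min\{1,c_1\varepsilon\alpha/2\}$. Since $w=r+k+e$, for $\alpha\ge1/c_1$,
$$w(0,-)-w(0,+)\ge-\gamma+c_1\varepsilon\alpha-\varepsilon/4\ge c_1\varepsilon\alpha/4\ge c_1\beta\alpha^2/4.$$
The worse answer thus has probability at least $\sigma(c_1\alpha^2/4)$. This is at least both $1/2$ and $1-e^{-c_1\alpha^2/4}$, which proves property 1.

On prompt $0$, the optimal value is at least $\gamma-\beta\log2$. The value of DPO is at most $\gamma/2-c_2\beta\alpha^2/2$. The gaps on the other prompts are nonnegative, so
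$$\mathrm{Gap}(\pi_{\rm DPO})\ge\tfrac15\big(\gamma/2+c_2\beta\alpha^2/2-\beta\log2\big).$$
For large enough $\alpha_0$, this is the stated lower bound.

**Step 5: the other methods.** By Proposition 1, RLHF and the stationary points of online DPO are clean and satisfy their first-order conditions for $H=0$.

The condition for the first coordinate involves only prompt $0$, and it forces $\Delta w=\Delta r$ there. On the other four prompts, $w(x,+)-w(x,-)$ has a common value $d$. The second condition says that $\sigma(d)$ is a weighted average of the numbers $\sigma(r(x,+)-r(x,-))$. Thus $|d|\le2\varepsilon$, and (3) and (5) give property 2.

Finally, $r_{\rm RLHF}$ is, up to a shift, the surrogate reward of a policy with $k=0$. That policy violates (11), so its excess loss exceeds $14\delta^2\varepsilon^2$. This proves property 3. ∎

**A shared suffix head.** If $H\le\delta^2\varepsilon^2/\beta^2$, then $\alpha=\sqrt H$. For $\alpha\ge10/\delta^2$, the choices $n=H$, $M=\delta\varepsilon/(\beta\sqrt H)$ and $\eta=1/(\delta\sqrt H)$ also satisfy (7). The comparison parameter in Step 1 now uses the same head at every suffix position. Steps 2–4 apply unchanged, which proves Remark 2.

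### A.5 Proof of Proposition 4

Among clean policies, the one with score $w_0$ has the smallest loss. Choose $f:\mathcal V\to\mathbb R$ with mean $0$ and variance $1$ under $\nu$. By Condition 2, we can set $u_{1,s}=\lambda f$ and leave all other suffix logits at zero.

The surrogate reward changes by $Y=\beta(\lambda f(z_1)-\Lambda(\lambda f))$ after $s$, and by $Y=0$ elsewhere. Since $\sigma'\le1/4$, the loss changes by at most
$$2\,\mathbb E[GY]+\tfrac18\mathbb E(\Delta Y)^2\le2\,\mathbb E[GY]+\tfrac14\mathbb EY^2.$$
Using $\Lambda(\lambda f)=\lambda^2/2+O(\lambda^3)$, the right side equals
$$\rho(x)\mu(a|x)\,\beta\lambda^2\big(\beta/4-G(s)\big)+O(\lambda^3).$$
This is negative for small $\lambda>0$. ∎

### A.6 Proof of Theorem 5

Let $\mathcal N_\delta$ be the set of logits $u$ for which $\nu_u$ is at total variation distance less than $\delta$ from an inversion. When $p=1/2$, the only inversion is $\nu$ itself.

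**Lemma 2.** *For every $u$, $\operatorname{Var}_\nu(u)\ge\kappa\Lambda(u)$. For nonconstant $u$, equality holds exactly when $\nu_u$ is an inversion. For each $\delta>0$, there is $c_\delta>0$ such that*
$$\operatorname{Var}_\nu(u)-\kappa\Lambda(u)\ge c_\delta\operatorname{Var}_\nu(u)\qquad\text{for all }u\notin\mathcal N_\delta.$$

*Proof.* Center a nonconstant $u$, and write $\operatorname{Var}_\nu(u)=p(1-p)\lambda^2$ with $\lambda>0$. Cauchy–Schwarz on the tokens other than $z$ gives
$$\operatorname{Var}_\nu(u)\ge u(z)^2\,\frac{\nu(z)}{1-\nu(z)}\ge u(z)^2\,\frac p{1-p}.$$
Hence $u\le(1-p)\lambda$.

Let $R$ be the quadratic that agrees with $e^t$ at $(1-p)\lambda$, and agrees with it to first order at $-p\lambda$. The interpolation remainder $e^t-R(t)$ is a positive multiple of $(t+p\lambda)^2(t-(1-p)\lambda)$, so $e^u\le R(u)$. The expectation of $R(u)$ depends only on the first two moments of $u$. Therefore
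$$\Lambda(u)\le\log(1-p+pe^\lambda)-p\lambda.\tag{12}$$
Equality holds exactly when $u$ takes only the two interpolation values. The upper value then has mass $p$, so it is taken at a single rarest token.

The right side of (12) equals
$$(\tfrac12-p)\lambda+\log\cosh\tfrac{\lambda-\ell}2-\log\cosh\tfrac\ell2.$$
The function $y\mapsto\log\cosh(\sqrt y/2)$ is strictly concave on $[0,\infty)$, because $\tanh(t)/t$ decreases. Its slope at $\ell^2$ is $(1-2p)/(4\ell)$, read as $1/8$ when $\ell=0$. The tangent bound at $\ell^2$ gives
$$\Lambda(u)\le\frac{1-2p}{4\ell}\lambda^2=\frac{\operatorname{Var}_\nu(u)}\kappa.$$
The tangent bound is tight exactly when $(\lambda-\ell)^2=\ell^2$, that is, when $\lambda=2\ell$. Tilting a rarest token by $2\ell$ produces an inversion. This proves the equality statement.

For the last claim, consider the ratio $\kappa\Lambda/\operatorname{Var}_\nu$ on nonzero centered logits. It is continuous, and it is below $1$ away from inversions. It tends to $0$ at infinity, by (3) and (4). At the origin it tends to $\kappa/2$, which is below $1$ if $p<1/2$. If $p=1/2$, a neighborhood of the origin lies in $\mathcal N_\delta$. By compactness, the supremum of the ratio outside $\mathcal N_\delta$ is below $1$. ∎

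**Upper bound on the loss.** Take $w=w^\star$. Condition 2 lets us choose the logits separately for each $s$ and $t$.

- If $p<1/2$, use an inversion at $\lfloor k^\star(s)/(\beta J)\rfloor$ positions, and $\nu$ at the others. There are enough positions because $\beta H\to\infty$. Then $e=O(\beta)$ and $v=\kappa k$.
- If $p=1/2$, use the same logit $u$ at all positions, with $\Lambda(u)=k^\star(s)/(\beta H)\to0$. Then $e=0$ and $v=(2+o(1))k^\star$.

In both cases $Q=(\kappa\,\mathrm{OPT}+o(1))\beta$. Lemma 1 gives $\min\mathcal E\le(\kappa\,\mathrm{OPT}+o(1))\beta$.

**Statements 1 and 2.** Now take any DPO solution. By Lemma 1,
$$\Vert e\Vert_\infty=O(\sqrt\beta),\qquad\langle\omega,v\rangle\le\mathcal E/\beta+o(1).$$
Since $k\ge0$, the function $w+\Vert e\Vert_\infty$ is feasible for (2). Hence $\langle\omega,k\rangle\ge\mathrm{OPT}-o(1)$. Lemma 2 gives $v\ge\kappa k$, so
$$\kappa\,\mathrm{OPT}-o(1)\le\kappa\langle\omega,k\rangle\le\langle\omega,v\rangle\le\mathcal E/\beta+o(1)\le\kappa\,\mathrm{OPT}+o(1).\tag{13}$$
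This proves statement 1.

As $\omega>0$, (13) bounds $k$, and hence $w=r+k+e$. Every limit point of $w$ is feasible for (2) and has objective value $\mathrm{OPT}$. Thus $w\to w^\star$ and $k\to k^\star$, after passing to a subsequence if the envelope is not unique. Since $\pi_\theta(a|x)\propto\mu(a|x)e^{w(s)/\beta}$, statement 2 follows.

**Statement 3.** Relation (13) also gives $v(s)-\kappa k(s)\to0$ for every $s$. By Lemma 2, for every fixed $\delta>0$,
$$\beta\sum_{t:\,u_{t,s}\notin\mathcal N_\delta}\operatorname{Var}_\nu(u_{t,s})\to0.\tag{14}$$
By (3) and (4), these positions contribute $o(1)$ to both $k$ and $\bar k$.

On $\mathcal N_\delta$ we have $|\bar\Lambda-\Lambda|\le\epsilon_\delta\Lambda$, where $\epsilon_\delta\to0$ as $\delta\to0$. For $p<1/2$, this holds because both divergences approach $J>0$. For $p=1/2$, both are asymptotic to $\operatorname{Var}_\nu/2$.

Hence $\limsup|\bar k-k|\le\epsilon_\delta k^\star$. Letting $\delta\to0$ gives $\bar k\to k^\star$. Finally,
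$$V^{\pi_\theta}=\mathbb E_{x,\,a\sim\pi_\theta}[r-\bar k]-\beta\,\mathbb E_x\mathsf{KL}(\pi_\theta^{\mathcal A}\Vert\mu),$$
and the subtracted term is at most $\beta\log(1/m)$. Substituting $k^\star=w^\star-r$ proves statement 3.

**Statement 4.** Take $\delta$ so small that $\Lambda\ge J/2$ on $\mathcal N_\delta$, and let $\delta'<\delta$. By (14) applied to $\delta'$, only $o(1/\beta)$ positions lie in $\mathcal N_\delta\setminus\mathcal N_{\delta'}$. The positions in $\mathcal N_{\delta'}$ contribute $k^\star(s)+o(1)$ to $k(s)$. Each of them contributes $\beta J$, up to a relative error that vanishes with $\delta'$. Letting $\delta'\to0$ gives the stated count. The claim about the other positions was shown after (14). ∎

### A.7 Proof of Corollary 6

Here $\mathcal W$ consists of the vectors whose last two entries agree. The unique upper envelope is $w^\star=(1-\delta,1,1)$, with slack $(0,0,1)$.

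Every policy in $\Pi$ plays the last two answers in the ratio $\delta:(1-\delta)$. By Theorem 5, the excess loss of DPO tends to $0$ and its answer distribution tends to $(0,\delta,1-\delta)$. Its expected reward therefore tends to $\delta$, and its value to $2\delta-1$.

RLHF maximizes the true value over $\Pi$. The two groups have mean rewards $1-\delta$ and $\delta$, so its value tends to $1-\delta$.

For $H=0$, let $d$ be the score of the first answer minus the common score of the other two. Under the offline sampler and both online samplers, stationarity reads
$$\sigma(d)=\delta\,\sigma(-\delta)+(1-\delta)\,\sigma(1-\delta)>\tfrac12.$$
Thus $d$ is positive and independent of $\beta$. The first answer has probability tending to $1$, and the value tends to $1-\delta$. Proposition 1 extends the online conclusion to every $H$. ∎
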